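# A Short Convergence Proof for Thoai's Method in Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem $\min\{f_1(x)f_2(x):x\in X\}$, where $X\subset\mathbb R^n_+$ is a nonempty compact set defined by convex inequalities, all functions are finite and convex on $\mathbb R^n$, and $f_1,f_2$ are nonnegative on $X$. We give a short, self-contained proof that Thoai's outer approximation method is finite for affine data and that, for convex data, it either stops at an optimal solution or generates a bounded sequence whose accumulation points are all optimal. The subproblems are solved exactly, and the initial box must contain $(f_1(\hat x),f_2(\hat x))$ for some minimizer $\hat x$. The convex case reduces to two inequalities. Neither a general convergence theorem nor a bound on subgradients is used.

**Key words.** Multiplicative programming, outer approximation, cutting planes, convergence.

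## 1. Introduction

This note concerns the method of Thoai (1991) for minimizing a product of two convex functions. The method combines two kinds of cuts. Dual cuts in the manner of Benders (1962) shrink a polygon in the plane of the two factors. Subgradient cuts in the manner of Cheney and Goldstein (1959) and Kelley (1960) refine a linear model of the constraints. Its main result is finiteness in the linear case and convergence in the convex case (Propositions 4 and 5 of that paper). The later work of Benson (1999) and of Kim *et al.* (2011) treats the problem by other algorithms.

The original convergence proof, the only one we know for this method, refers the decisive step to the general theory of outer approximation in Horst *et al.* (1987) and Horst and Tuy (1990). The usual argument for subgradient cuts first bounds the subgradients on bounded sets, and then uses the fact that each iterate satisfies the earlier cuts. Thoai's iterates, however, violate the current linear model whenever the linear subproblem has a positive value. A complete proof along those lines must therefore also control this violation.

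Our proof consists of two observations:

(a) the violation at an iterate is at most the distance from its planar component to any point of the next polygon, and

(b) evaluating a cut at a later iterate and at the mirror image of that iterate gives, in the limit, $2h\le h$ for the constraint function $h$.

Observation (a) yields both boundedness of the iterates and vanishing of the violation. Observation (b) replaces the general theorem together with the subgradient bound behind it.

Comparing a cut with a later iterate is Kelley's idea, and (a) is an estimate of his type. Reflection through a point is familiar from the textbook proof that a convex function bounded above near a point is continuous there. Our contribution is to combine them into a direct proof. The counting argument for the linear case is that of Benders and Thoai, and is included for completeness.

Section 2 treats what the two cases have in common. Sections 3 and 4 deal with the linear and the convex case. Section 5 contains two examples, and Section 6 covers more than two factors.

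## 2. The Basic Algorithm

Let $f_1,f_2,g:\mathbb R^n\to\mathbb R$ be convex; several constraints are represented by their maximum $g$. Assume that $X=\{x\ge0:g(x)\le0\}$ is nonempty and bounded, and that $f=(f_1,f_2)\ge0$ on $X$. With $F(y)=y_1y_2$, the problem is

$$(MP)\qquad v=\min\{F(f(x)):x\in X\}.$$

Apart from elementary facts on polytopes and means, we use linear programming duality and the fact that a finite convex function on $\mathbb R^n$ is continuous and has a subgradient at every point (Rockafellar (1970), Corollary 10.1.1 and Theorem 23.4). We write $e$ for a vector of ones and $\|\cdot\|$ for the maximum norm.

For $w=(y,x)\in\mathbb R^{2+n}$ define

$$h(w)=\max\{g(x),\ f_1(x)-y_1,\ f_2(x)-y_2\},\qquad \Omega=\{w\ge0:h(w)\le0\}.$$

The master problem $(CP)$ is to minimize $F(y)$ over the projection of $\Omega$ on the $y$-plane. If $(y,x)\in\Omega$, then $x\in X$ and $0\le f(x)\le y$, so

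$$v\le F(f(x))\le F(y).\tag{2.1}$$

Fix a minimizer $\hat x$ of $(MP)$ and put $\hat y=f(\hat x)$. Since $(\hat y,\hat x)\in\Omega$, the point $\hat y$ solves $(CP)$ with value $v$. We assume that the initial box $S^0=[0,\gamma_1]\times[0,\gamma_2]$ contains $\hat y$. This is weaker than Thoai's requirement that it contain every solution of $(CP)$.

At iteration $k$ the method holds a polytope $S^k\subset S^0$, a point $y^k$, and a *model*

$$R_k(y,x)=B^ky+A^kx-b^k$$

with the properties

$$R_k\le0\ \text{ on }\Omega,\qquad\text{each row of }B^k\text{ is }(0,0),\ (-1,0)\text{ or }(0,-1).\tag{2.2}$$

The subproblem and its dual are

$$(P_k)\qquad \min\{t:\ R_k(y^k,x)\le te,\ x\ge0,\ t\ge0\},$$

$$(LP_k)\qquad \max\{z^T(B^ky^k-b^k):z\in Q_k\},$$

where $Q_k=\{z\ge0:(A^k)^Tz\ge0,\ e^Tz\le1\}$. Since $(P_k)$ is feasible and bounded below, both have optimal solutions and a common value $t^k\ge0$. Let $(x^k,t^k)$ solve $(P_k)$, and put $w^k=(y^k,x^k)$.

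ALGORITHM 1 (common scheme).

*Iteration k.* Let $y^k$ minimize $F$ among the vertices of $S^k$. Then either stop, or keep $S^{k+1}=S^k$, or choose $z^k\in Q_k$ and set

$$l_k(y)=(z^k)^T(B^ky-b^k),\qquad S^{k+1}=S^k\cap\{y:l_k(y)\le0\}.\tag{2.3}$$

PROPOSITION 1. *Every $S^k$ contains $\hat y$. If $(y^*,x^*)\in\Omega$ and $y^*$ is one of the $y^k$ or an accumulation point of them, then $y^*$ solves $(CP)$ and $x^*$ solves $(MP)$.*

*Proof.* Since $z^k\ge0$ and $(z^k)^TA^k\hat x\ge0$, every cut satisfies $l_k(\hat y)\le(z^k)^TR_k(\hat y,\hat x)\le0$. Hence $\hat y\in S^k$ for all $k$.

Write $\hat y=\sum_s\lambda_su^s$ as a convex combination of vertices of $S^k$ with positive weights. The weighted arithmetic–geometric mean inequality, applied to each coordinate, gives

$$v=F(\hat y)\ge\prod_sF(u^s)^{\lambda_s}\ge F(y^k).$$

Thus $F(y^*)\le v$, and equality holds throughout (2.1) at $(y^*,x^*)$. □

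In each case it now suffices to reach a point of $\Omega$.

## 3. The Linear Case

Let $f_1,f_2$ be affine and $X=\{x\ge0:\tilde Ax\le\tilde b\}$. The model is the same at every iteration, with components $\tilde Ax-\tilde b$, $f_1(x)-y_1$ and $f_2(x)-y_2$. Dropping its index, we see that (2.2) holds and that $\Omega=\{w\ge0:R(w)\le0\}$.

ALGORITHM 2 (Thoai).

*Iteration k.* Choose $y^k$ as in Algorithm 1.

*k.1.* If $Q$ has a vertex $z^k$ with $(z^k)^T(By^k-b)>0$, make the cut (2.3) with any such vertex and go to iteration $k+1$.

*k.2.* Otherwise stop and return $w^k$.

PROPOSITION 2. *Algorithm 2 stops after finitely many iterations. At termination, $y^k$ solves $(CP)$ and $x^k$ solves $(MP)$.*

*Proof.* If cuts are made at iterations $i<j$, then $l_i(y^j)\le0<l_j(y^j)$, so $z^i\ne z^j$. The polytope $Q$ has finitely many vertices, so the algorithm stops. At that iteration $t^k=0$, whence $w^k\in\Omega$, and Proposition 1 applies. □

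## 4. The Convex Case

Choose $\beta$ such that $e^Tx\le\beta$ on $X$, a point $\bar x\ge0$, and subgradients $p_i$ of $f_i$ at $\bar x$. The initial model $R_0$ has the three components

$$e^Tx-\beta,\qquad f_i(\bar x)+p_i^T(x-\bar x)-y_i\quad(i=1,2).$$

Given $w^k$, select one of the three functions defining $h$ that attains the maximum at $w^k$. In it, replace $g$ or $f_i$ by its linearization at $x^k$, using any subgradient. The resulting affine function $L_k$ satisfies

$$L_k\le h\ \text{ on }\mathbb R^{2+n},\qquad L_k(w^k)=h(w^k).\tag{4.1}$$

The initial model satisfies (2.2), and appending $L_k$ to a model preserves (2.2).

ALGORITHM 3 (Thoai).

*Iteration k.* Choose $y^k$ as in Algorithm 1. Compute optimal solutions $(x^k,t^k)$ of $(P_k)$ and $z^k$ of $(LP_k)$.

*k.1.* If $t^k=0$ and $w^k\in\Omega$, stop.

*k.2.* If $t^k=0$ and $w^k\notin\Omega$, keep $S^{k+1}=S^k$ and $y^{k+1}=y^k$.

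*k.3.* If $t^k>0$, make the cut (2.3).

*k.4.* Append $L_k$ to $R_k$ to form $R_{k+1}$, and go to iteration $k+1$.

PROPOSITION 3. *If Algorithm 3 stops at iteration $k$, then $y^k$ solves $(CP)$ and $x^k$ solves $(MP)$. Otherwise $\{w^k\}$ is bounded, and for each accumulation point $w^*=(y^*,x^*)$, the point $y^*$ solves $(CP)$ and $x^*$ solves $(MP)$.*

*Proof.* The first assertion follows from Proposition 1. Suppose the algorithm does not stop. Then

$$t^k\le\|y^k-y\|\qquad\text{for all }y\in S^{k+1}.\tag{4.2}$$

This is trivial if $t^k=0$. If $t^k>0$, then $l_k(y^k)=t^k$ and $l_k(y)\le0$, so

$$t^k\le l_k(y^k)-l_k(y)=(z^k)^TB^k(y^k-y)\le\|y^k-y\|,$$

by (2.2), $z^k\ge0$ and $e^Tz^k\le1$.

Taking $y=\hat y$ in (4.2) gives $e^Tx^k\le\beta+t^k\le\beta+\|y^k-\hat y\|$. As $x^k\ge0$ and $y^k\in S^0$, the sequence $\{w^k\}$ is bounded.

Now let a subsequence converge to $w^*=(y^*,x^*)$. The sets $S^k$ are closed and nested, so all of them contain $y^*$. Let $i<j$ be consecutive indices of the subsequence. Since $L_i$ is a component of $R_j$, we have $L_i(w^j)\le t^j\le\|y^j-y^*\|$ by (4.2). Since $L_i$ is affine, (4.1) gives

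$$2h(w^i)=L_i(w^j)+L_i(2w^i-w^j)\le\|y^j-y^*\|+h(2w^i-w^j).\tag{4.3}$$

As $i\to\infty$, both $w^i$ and $2w^i-w^j$ tend to $w^*$, and $y^j\to y^*$. By continuity, $2h(w^*)\le h(w^*)$, that is, $h(w^*)\le0$. Also $w^*\ge0$. Hence $w^*\in\Omega$, and Proposition 1 applies. □

The proof is unaffected if $L_k$ is omitted whenever $t^k$ exceeds a fixed $\tau>0$, as in some of Thoai's experiments. Indeed, (4.2) shows that $t^i\to0$ along the subsequence, so $L_i$ is present for all its large indices.

## 5. Illustrative Examples

The following examples concern two auxiliary assertions of Thoai (1991) which our proof avoids. In both, $n=1$ and $g(x)=x-1$, so that $X=[0,1]$.

EXAMPLE 1. The original proof obtains boundedness by asserting that $e^Tx^k\le\beta$ for all $k$. Take $f_1(x)=f_2(x)=|3-x|$, $\beta=1$, $\bar x=0$, $S^0=[0,3]^2$ and $y^0=(0,0)$. Then $(P_0)$ minimizes $t$ subject to $x-1\le t$, $3-x\le t$ and $x,t\ge0$. Its unique solution is $t^0=1$, $x^0=2>\beta$. Thus the term $t^k$ in our bound on $e^Tx^k$ cannot be dropped.

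EXAMPLE 2. Proposition 1(a) of the original paper asserts that the solution set of $(CP)$ is bounded. For $f_1(x)=f_2(x)=|x|$ this set is the union of the two nonnegative half-axes, so no box contains it. Our assumption $\hat y\in S^0$ can always be met, including when $v=0$.

## 6. A Generalized Convex Multiplicative Programming Problem

Let $f_1,\dots,f_q$ be finite and convex on $\mathbb R^n$ and nonnegative on $X$. Put

$$F(y)=\prod_{i=1}^qy_i,\qquad h(y,x)=\max\{g(x),\ f_1(x)-y_1,\dots,f_q(x)-y_q\},$$

and let $S^0\subset\mathbb R^q_+$ be a box containing $f(\hat x)$ for some minimizer $\hat x$. The initial model now has one component for each factor, besides those describing or enclosing $X$. Each row of $B^k$ is zero or the negative of a coordinate vector.

No step above used $q=2$, so Propositions 1–3 hold with the same proofs. If $f_i\ge\varepsilon>0$ on $X$, as Thoai assumes for this extension, the components $\varepsilon-y_i$ may also be included in the model, since they are nonpositive on $\Omega$ and have the required form.
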